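\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{\bf An exact control barrier function with auxiliary states for constrained attitude maneuvers under norm-bounded torque}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters for attitude maneuvers usually protect only some of the states that could be kept safe. The filter of Tan and Dimarogonas for a union of cells on $SO(3)$ shrinks the safe region and places no limit on the torque. We remove both drawbacks for a fully actuated rigid body with known inertia, any finite union of open cells, a torque bounded in Euclidean norm, and a disturbance torque with a smaller bound. We construct a smooth barrier function of the state and of seven auxiliary controller states, evaluated by integrating one explicit differential equation. Its certified set projects exactly onto the viability kernel for the difference of the two bounds, and no locally Lipschitz controller protects more. The filter has one linear constraint besides the torque bound, and it is feasible and locally Lipschitz throughout the certified set. A key step is that every state of the undisturbed body that can be kept safe can also be stopped safely under the same bound. The auxiliary states have to be initialized by a search unless the initial rotation is slow. An example with four cells shows that no bounded, locally Lipschitz, memoryless feedback can replace them.
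\end{abstract}

\section{Introduction}

A spacecraft that carries a sensitive instrument has to reorient without entering forbidden attitudes. A flexible way to describe the permitted attitudes is to cover them by overlapping balls, or cells, on $SO(3)$ \cite{tan2020planning}. When the torque is limited, being inside a cell is not enough, since the body may rotate too fast to be stopped or turned. The states from which safety can be maintained form the viability kernel \cite{aubin}, and this set is the benchmark for any safety certificate.

Two families of methods address such problems. Hamilton--Jacobi methods characterize the kernel through a value function \cite{choi}, which is nonsmooth in general and here would solve a partial differential equation in six dimensions. Constructive control barrier functions give continuous controllers on a subset of the kernel. They are built from energy or backstepping \cite{cortez,desa}, from unions of Euclidean balls \cite{bubble}, or from the flows of backup controllers \cite{gurriet,safespace}. Recent designs enlarge the certified set by adapting the backup controller \cite{vanwijk}, or by making a parametrized plan and its clock part of the controller state \cite{safari}. To our knowledge, none of these constructions has been shown to certify the whole kernel of the attitude problem.

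Our starting point is the work of Tan and Dimarogonas \cite{source}. They add smooth bump functions over the cells and subtract a margin $\delta>0$. Their main safety result \cite[Theorem 2]{source} states that a quadratic program with one linear constraint renders a set of states forward invariant. The margin discards safe attitudes, the torque is unrestricted, and the analysis of the singular points covers only attitudes lying in at most two cells. The sequel \cite{hobf} adds robustness and regions in which the nominal input is left untouched. Its construction still uses unrestricted inputs and needs the singular points to stay away from the boundary.

In this work, we keep the smooth barrier function, the single linear constraint and the locally Lipschitz controller, and make the set of protected states as large as possible. Let the cells be open, the inertia known, and the torque and disturbance bounded by $\|u\|\le\bar u$ and $\|d\|\le\bar d<\bar u$. Theorem~\ref{thm:main} gives a controller with seven auxiliary states which, suitably initialized, protects exactly the viability kernel for the torque bound $\bar u-\bar d$. It needs no margin, no rate limit, and no condition on how the cells overlap.

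There are three further contributions in the same setting: 1) without disturbance, a state that can be kept safe forever can be brought safely to rest with no additional torque (Theorem~\ref{thm:stop}); 2) for slow initial rotation the filter reduces to a memoryless one with a closed-form constraint, which still covers every safe attitude (Corollary~\ref{cor:static}); 3) for certain cells, no bounded, locally Lipschitz, memoryless feedback protects the whole kernel, however large its own torque bound is (Theorem~\ref{thm:memory}). Exactness is thus out of reach for bounded controllers of the type used in \cite{source}.

\section{Preliminaries and problem formulation}

We write $\|\cdot\|$ for the Euclidean norm and $[\zeta]_\times$ for the matrix with $[\zeta]_\times y=\zeta\times y$. The distance $\dist(R,R')$ on $SO(3)$ is the rotation angle of $R^\top R'$. A tangent vector $R[\zeta]_\times$ is identified with $\zeta\in\R^3$. Accordingly, the gradient of $F:SO(3)\to\R$ is defined by $\nabla F(R)^\top\zeta=\frac{d}{dt}F(R\exp(t[\zeta]_\times))|_{t=0}$.

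Given centers $R_1,\dots,R_N$ and a radius $\theta\in(0,\pi/2)$, the cells and the safe region are
\[
S_i=\{R:\dist(R,R_i)<\theta\},\qquad \Omega=\textstyle\bigcup_{i=1}^N S_i .
\]
Let $s:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. We use the function of \cite{source} with its margin removed,
\begin{equation}\label{eq:h}
h(R)=\sum_{i=1}^N s\!\left(\frac{\operatorname{tr}(R_i^\top R)-1-2\cos\theta}{2-2\cos\theta}\right).
\end{equation}
It is smooth and nonnegative, and $\Omega=\{h>0\}$. Fix $\bar h\ge\max h$ and a bound $M>0$ on the second derivative of $h$ along all curves $t\mapsto R\exp(t[\zeta]_\times)$ with $\|\zeta\|=1$. Since $0\le h(R)+t\nabla h(R)^\top\zeta+Mt^2/2$ for all $t$, we have the classical inequality of Glaeser,
\begin{equation}\label{eq:glaeser}
\|\nabla h\|^2\le 2Mh .
\end{equation}

We also recall the multiplier rule for a convex constraint set.

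\begin{lem}[{\cite[Theorem 6.1.1]{clarke}}]\label{lem:mult}
Let $Z$ be a closed convex subset of a Banach space. Let $\varphi$ and $G$, with values in $\R$ and $\R^k$, be $C^1$ near $z^*$. If $z^*$ locally minimizes $\varphi$ on $\{z\in Z:G(z)=0\}$, then there is $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$ such that $(\lambda_0D\varphi(z^*)-\lambda^\top DG(z^*))(z-z^*)\ge0$ for all $z\in Z$.
\end{lem}

\subsection{Problem formulation}

Let $J=J^\top\succ0$ be the known inertia matrix and $\underline j$ its least eigenvalue. The measured state is $x=(R,m)$, where $m$ is the angular momentum in the body frame. Throughout, $\omega=J^{-1}m$. The dynamics are
\begin{equation}\label{eq:dyn}
\dot R=R[\omega]_\times,\qquad \dot m=m\times\omega+u+d,
\end{equation}
or $\dot x=f(x)+g(u+d)$ for short. The torque and the measurable disturbance satisfy $\|u\|\le\bar u$ and $\|d\|\le\bar d$, where $0\le\bar d<\bar u$. We put
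\[
\rho:=\bar u-\bar d>0 .
\]
Since $m^\top(m\times\omega)=0$, the norm $\|m\|$ changes at a rate of at most $\|u+d\|$.

A motion is \emph{safe} if its attitude stays in $\Omega$. It is \emph{$a$-admissible} if it solves \eqref{eq:dyn} with $d=0$ and a measurable torque with $\|u\|\le a$. The \emph{viability kernel} $\V(a)$ is the set of initial states of safe $a$-admissible motions on $[0,\infty)$. Its subset $\K(a)$ consists of the states for which some such motion reaches $m=0$ in finite time.

We call a map \emph{regular} if it is piecewise continuous in time and locally Lipschitz in the state, uniformly on bounded time intervals. A \emph{controller} is a pair of regular maps $u=k_1(t,x,p)$, $\dot p=k_2(t,x,p)$, defined on an open set of pairs $(x,p)$ with $p$ finite dimensional. It is \emph{memoryless} if there is no $p$. It \emph{protects} $x(0)$ if there is a $p(0)$ such that, for every disturbance with $\|d\|\le\bar d$, the closed-loop solution exists and is safe on $[0,\infty)$.

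\begin{prob}{(\bf braking)}\label{prob:1}
Find a finite-dimensional family of smooth $\rho$-admissible motions that takes every state of $\V(\rho)$ safely into a region where damping alone maintains safety.
\end{prob}

\begin{prob}{(\bf safety filtering)}\label{prob:2}
Design a filter for a nominal input, with $\|u\|\le\bar u$, that protects every state protected by some controller with this torque bound.
\end{prob}

Section~\ref{sec:brake} treats Problem~\ref{prob:1}, and Section~\ref{sec:cbf} uses the result to solve Problem~\ref{prob:2}.

\section{Braking curve construction over cells}\label{sec:brake}

In this section $d=0$. We first show that every viable state can be stopped, and then replace arbitrary stopping motions by solutions of a single smooth differential equation.

\subsection{Time re-parameterization}

Spare torque can be used to slow a motion down along its own path. The next lemma quantifies this by means of the time-scaling rule of \cite{hollerbach}.

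\begin{lem}\label{lem:slow}
Let $0<a<\rho$. Every $(R,m)\in\V(a)$ can be brought to rest by a safe $\rho$-admissible motion within time $\|m\|/(\rho-a)$. Moreover, if $(R,m)\in\V(\rho)$ and $0<\eta<1$, then $(R,\eta m)\in\K(\rho)$.
\end{lem}

\begin{proof}
If $(R(\cdot),m(\cdot))$ has torque $u$, then the motion $R\circ\tau$ has momentum $\dot\tau\,m(\tau)$ and torque
\begin{equation}\label{eq:scale}
\dot\tau^2u(\tau)+\ddot\tau\,m(\tau).
\end{equation}
Take a safe $a$-admissible motion. We may assume $m_0:=\|m(0)\|>0$. Let $\tau(0)=0$, $\dot\tau(0)=1$ and
\[
\ddot\tau=-(\rho-a)(m_0+a\tau)/m_0^2 .
\]
Until $\dot\tau$ first vanishes we have $\ddot\tau\le-(\rho-a)/m_0$, so it vanishes within time $m_0/(\rho-a)$. As $\|m(\tau)\|\le m_0+a\tau$, the norm of \eqref{eq:scale} is at most
\[
a\dot\tau^2+(\rho-a)(m_0+a\tau)^2/m_0^2 .
\]
This expression has zero derivative and initial value $\rho$, which proves the first claim. For the second, \eqref{eq:scale} with $\tau=\eta t$ gives $(R,\eta m)\in\V(\eta^2\rho)$, and the first claim applies.
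\end{proof}

\subsection{Stopping without spare torque}

Along a given motion, and for a continuous forcing term $\phi(t)\in\R^3$, consider the adjoint equation for $\lambda=(\mu,\nu)\in\R^6$,
\begin{equation}\label{eq:adj}
\dot\mu=\mu\times\omega+\phi,\quad
\dot\nu=\nu\times\omega-J^{-1}(\mu+\nu\times m).
\end{equation}
The motion depends in a $C^1$ way on $u\in L^\infty$. Its variation $(\zeta,\delta m)$ under a torque variation $\delta u$ starts at zero and satisfies
\[
\dot\zeta=\zeta\times\omega+J^{-1}\delta m,\quad
\dot{\delta m}=\delta m\times\omega+m\times J^{-1}\delta m+\delta u .
\]
Substituting these equations, the triple products cancel and
\begin{equation}\label{eq:pair}
\tfrac{d}{dt}(\mu^\top\zeta+\nu^\top\delta m)=\phi^\top\zeta+\nu^\top\delta u .
\end{equation}
If $\phi=0$ and $\lambda\ne0$, then the zeros of $\nu$ are isolated, because $\dot\nu=-J^{-1}\mu\ne0$ at each of them.

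\begin{thm}\label{thm:stop}
For every open set $\Omega\subset SO(3)$, every inertia matrix $J$, and every $\rho>0$, we have $\V(\rho)=\K(\rho)$.
\end{thm}

\begin{proof}
Let $x=(R,m)$ be a safe $\rho$-admissible motion on $[0,\infty)$ with torque $u$, and suppose that $x(0)\notin\K(\rho)$. Put $m_0=\|m(0)\|>0$. We show that the motion is an extremal whose adjoint would have to decay faster than exponentially.

\emph{Step 1: the motion is an extremal.} Let $\Gamma(\tau,\eta)=(R(\tau),\eta\,m(\tau))$. By Lemma~\ref{lem:slow}, $\Gamma(\tau,\eta)\in\K(\rho)$ for $0<\eta<1$. Fix $T>1$, and let $E(\tilde u)$ be the state reached from $x(0)$ at time $T$ under the torque $\tilde u$. Since $\Omega$ is open, all torques close to $u$ in $L^\infty(0,T)$ give safe motions on $[0,T]$. Those that are $\rho$-admissible cannot end in $\K(\rho)$. Hence $(\tilde u,\tau,\eta)=(u,T,1)$ is a local solution of
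\begin{equation}\label{eq:aux}
\min\ \eta\quad\text{s.t.}\quad E(\tilde u)=\Gamma(\tau,\eta),\ \ \|\tilde u\|_\infty\le\rho .
\end{equation}

First freeze $\tau=T$ and apply Lemma~\ref{lem:mult} to $G=E-\Gamma$ in a chart around $x(T)$. Take the resulting covector as the terminal value $\lambda(T)$ in \eqref{eq:adj} with $\phi=0$. Varying $\eta$ gives
\begin{equation}\label{eq:trans}
-\nu(T)^\top m(T)=\lambda_0\ge0 .
\end{equation}
In particular $\lambda(T)\ne0$, since otherwise both multipliers vanish. Varying $\tilde u$ and using \eqref{eq:pair} gives $\int_0^T\nu^\top(\tilde u-u)\,dt\le0$ whenever $\|\tilde u\|_\infty\le\rho$. Therefore
\begin{equation}\label{eq:bang}
u=\rho\,\nu/\|\nu\|\quad\text{a.e. on }[0,T].
\end{equation}
As $T$ is arbitrary and the zeros of $\nu$ are isolated, $x$ is $C^1$ outside a finite subset of each bounded interval.

Now choose any $T>1$ near which $x$ is $C^1$. Then $\Gamma$ is $C^1$ near $(T,1)$, and Lemma~\ref{lem:mult} applies to \eqref{eq:aux} with $\tau$ free. We obtain a nonzero solution $\lambda$ of \eqref{eq:adj}, with $\phi=0$, that satisfies \eqref{eq:trans}, \eqref{eq:bang} and also $\lambda(T)^\top\dot x(T)=0$. Normalize it by $\|\lambda(0)\|=1$.

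\emph{Step 2: two monotone quantities.} Put $H_0=\mu^\top\omega+\nu^\top(m\times\omega)$ and $H=H_0+\rho\|\nu\|$. By \eqref{eq:bang}, $H=\lambda^\top\dot x$ a.e., so $H(T)=0$ by continuity. The gradient of $H_0$ in $m$ is $-\dot\nu$, and $\dot\mu^\top\omega=0$. Thus $\dot H_0=-\dot\nu^\top u=-\frac{d}{dt}\rho\|\nu\|$ a.e., and $H\equiv0$ on $[0,T]$.

Let $q=-\nu^\top m$. Equations \eqref{eq:dyn} and \eqref{eq:adj} give $\dot q=H_0-\nu^\top u$. Together with $H=0$ and \eqref{eq:bang}, this yields
\begin{equation}\label{eq:two}
\dot q=-2\rho\|\nu\|,\qquad \tfrac{d}{dt}\|m\|^2=-2\rho\,q/\|\nu\|\quad\text{a.e.}
\end{equation}
By \eqref{eq:trans}, $q>0$ on $[0,T)$, and so $\|m\|\le m_0$ on $[0,T]$. The Cauchy--Schwarz inequality and \eqref{eq:two} imply
\begin{equation}\label{eq:cs}
\begin{aligned}
(T-1)^2&\le\int_0^{T-1}\!\frac{q}{\|\nu\|}\,dt\int_0^{T-1}\!\frac{\|\nu\|}{q}\,dt\\
&\le\frac{m_0^2}{4\rho^2}\log\frac{q(0)}{q(T-1)} .
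\end{aligned}
\end{equation}

\emph{Step 3: $q$ decays at most exponentially.} Since $\|m\|\le m_0$, the coefficient matrix of \eqref{eq:adj} has norm at most some $c_1$ that is independent of $T$. Hence $\|\lambda(t)\|\ge e^{-c_1t}$.

Consider all pairs $(\tilde m,\tilde\lambda)$ on $[0,1]$ in which $\|\tilde m\|\le m_0$, $\tilde m$ has Lipschitz constant at most $m_0^2/\underline j+\rho$, and $\tilde\lambda$ solves \eqref{eq:adj} along $\tilde m$ with $\phi=0$ and $\|\tilde\lambda(0)\|=1$. By the Arzel\`a--Ascoli theorem, they form a compact set in the uniform norm. The functional $\int_0^1\|\tilde\nu\|\,dt$ is continuous and positive on this set, so it has a lower bound $c_2>0$, again independent of $T$. Applying this bound on $[T-1,T]$, we get
\[
q(T-1)\ge2\rho\int_{T-1}^T\|\nu\|\,dt\ge2\rho c_2e^{-c_1(T-1)} .
\]
Since $q(0)\le m_0$, the right-hand side of \eqref{eq:cs} grows at most linearly in $T$. This is a contradiction for large $T$.
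\end{proof}

\begin{rem}
For discrete-time systems with closed constraints, the equivalence between viability and the ability to reach an equilibrium is taken as a hypothesis in \cite[Assumption 2]{vboc}. Theorem~\ref{thm:stop} proves its counterpart for \eqref{eq:dyn} with open constraints. Extremals with zero Hamiltonian are familiar from the theory of barriers \cite{dedona}. The new ingredient is \eqref{eq:cs}, which excludes such an extremal of unlimited duration.
\end{rem}

\subsection{The damping region}

Braking will end in the set where an energy-type function, in the spirit of \cite{cortez}, is positive. Define
\begin{equation}\label{eq:b0}
b_0(x)=h(R)-c\|m\|^2,\quad c=\frac{\sqrt{M\bar h}}{\underline j\,\rho},\quad \kappa=\rho\sqrt{c/\bar h} .
\end{equation}

\begin{lem}\label{lem:damp}
If $b_0(x)>0$, then $R\in\Omega$, and the torque $u=-\kappa m$ satisfies $\|u\|<\rho$ and $\dot b_0+\kappa b_0>0$. Consequently, $\{b_0>0\}\subset\V(\rho)$.
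\end{lem}

\begin{proof}
We have $h(R)>0$ and $\kappa\|m\|<\kappa\sqrt{\bar h/c}=\rho$. The constants satisfy $M/\underline j^2=c\kappa^2$, so \eqref{eq:glaeser} gives
\[
|\nabla h^\top\omega|\le\kappa\sqrt{2hc}\,\|m\|\le\kappa h/2+\kappa c\|m\|^2 .
\]
Thus $\dot b_0+\kappa b_0=\nabla h^\top\omega+\kappa c\|m\|^2+\kappa h\ge\kappa h/2>0$. In particular, $b_0$ stays positive under this feedback.
\end{proof}

\subsection{A complete family of braking curves}

On $Y=\Omega\times\R^3\times\R^6$, consider the smooth system
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot R&=R[\omega]_\times,\\
\dot m&=m\times\omega+\rho\,\nu/\sqrt{1+\|\nu\|^2},\\
\dot\mu&=\mu\times\omega-\nabla h(R)/h(R)^2,\\
\dot\nu&=\nu\times\omega-J^{-1}(\mu+\nu\times m).
\end{aligned}
\end{equation}
We call its solutions \emph{braking curves} and write them as $(\hat x,\hat\lambda)$ with $\hat x=(\hat R,\hat m)$. As long as it exists in $Y$, a braking curve gives a safe $\rho$-admissible motion.

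System \eqref{eq:flow} is the optimality system of a problem with interior penalties, a device known from numerical optimal control \cite{graichen,malisani}. There, the penalty weights are sent to zero in order to approach an optimum. Here only feasibility matters, and one fixed weight serves all states.

\begin{prop}\label{prop:complete}
Suppose a safe $\rho$-admissible motion brings $x$ to rest within time $T>0$. Then there is $\lambda\in\R^6$ such that the braking curve from $(x,\lambda)$ exists on $[0,T]$ and satisfies $b_0(\hat x(T))>0$.
\end{prop}

\begin{proof}
For $\|u\|_\infty\le\rho$, let $x_u=(R_u,m_u)$ be the motion from $x$, and set
\[
\Phi(u)=\frac1{b_0(x_u(T))}+\int_0^T\!\Big(\frac1{h(R_u)}+L(u)\Big)dt ,
\]
where $L(u)=-\sqrt{\rho^2-\|u\|^2}$. Each reciprocal is read as $+\infty$ when its denominator is not positive. The functional $\Phi$ is bounded below. It is finite for the given motion, continued at rest up to time $T$.

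A minimizing sequence has a subsequence that converges weak-$*$ to some $u$ and whose motions converge uniformly. Since \eqref{eq:dyn} is affine in the torque, the limit motion is $x_u$. The reciprocals are continuous with values in $(0,\infty]$, and $L$ is convex and continuous on the ball. Fatou's lemma and weak lower semicontinuity of convex integrals show that $u$ minimizes $\Phi$.

Thus $b_0(x_u(T))>0$ and $1/h(R_u)$ is integrable. The reciprocal of a nonnegative Lipschitz function is not integrable near a zero of that function. Therefore $R_u(t)\in\Omega$ for all $t\in[0,T]$.

Solve \eqref{eq:adj} along $x_u$, with $\phi=-\nabla h/h^2$ and with $\lambda(T)$ equal to minus the gradient of $1/b_0$ at $x_u(T)$. By \eqref{eq:pair}, the derivative of the two reciprocal terms of $\Phi$ in a direction $\delta u$ is $-\int_0^T\nu^\top\delta u\,dt$. Let $\hat u=\rho\nu/\sqrt{1+\|\nu\|^2}$. Compare $u$ with $u+\varepsilon(\hat u-u)$, use the convexity of $L$, and let $\varepsilon\downarrow0$. This gives
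\[
\int_0^T\big(L(\hat u)-\nu^\top\hat u\big)\,dt\ \ge\ \int_0^T\big(L(u)-\nu^\top u\big)\,dt .
\]
By the Cauchy--Schwarz inequality in $\R^4$, $\hat u(t)$ is the unique minimizer of $w\mapsto L(w)-\nu(t)^\top w$ on the ball. Hence $u=\hat u$ a.e., and $(x_u,\lambda(\cdot))$ solves \eqref{eq:flow}. Its initial value $\lambda(0)$ is the required vector.
\end{proof}

Theorem~\ref{thm:stop}, Lemma~\ref{lem:damp} and Proposition~\ref{prop:complete} together solve Problem~\ref{prob:1}.

\section{Control barrier function design}\label{sec:cbf}

The controller stores a braking curve through $p=(\lambda,\sigma)\in\R^7$, where $\sigma^2$ is the duration of the curve. As with the plan parameters in \cite{safari}, the rate $\dot p=v$ is an additional input. Let $z=(x,p)$.

Define $\Cc$ as the set of $z$ for which the braking curve from $(x,\lambda)$ exists in $Y$ on $[0,\sigma^2]$ and satisfies $b_0(\hat x(\sigma^2))>0$. On $\Cc$, set
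\begin{equation}\label{eq:B}
B(z)=\frac1{b_0(\hat x(\sigma^2))}+\|\hat\lambda(\sigma^2)\|^2+\int_0^{\sigma^2}\!\!\frac{dt}{h(\hat R(t))} .
\end{equation}
Our barrier function is $b=1/B$. By smooth dependence of solutions on their data, $\Cc$ is open and $b$ is positive and $C^\infty$ on $\Cc$. The next result shows that $b$ tends to zero both at the boundary of $\Cc$ and at infinity.

\begin{prop}\label{prop:proper}
For each $\beta>0$, the set $\{z\in\Cc:B(z)\le\beta\}$ is compact.
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Let $L_fb$ and $L_gb=\partial b/\partial m$ be the Lie derivatives with $p$ held fixed. The safety constraint, which is linear in $(u,v)$, is
\begin{equation}\label{eq:con}
L_fb+L_gb\,u+\partial_pb\,v+\kappa b\ \ge\ \bar d\,\|L_gb\| .
\end{equation}
Its right-hand side is the usual allowance for a bounded disturbance \cite{jankovic}.

\begin{prop}\label{prop:feas}
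At every $z\in\Cc$, some $(u,v)$ with $\|u\|\le\bar u$ satisfies \eqref{eq:con} strictly.
\end{prop}

\begin{proof}
We first find $(u_0,v)$ with $\|u_0\|\le\rho$ that makes the left-hand side of \eqref{eq:con} positive.

If $\sigma\ne0$, move $(x,\lambda)$ according to \eqref{eq:flow} and take $\dot\sigma=-1/(2\sigma)$. The end point of the stored curve then stays fixed. Thus $\dot B=-1/h(R)$, and $\dot b>0$.

If $\sigma=0$, then $B=1/b_0(x)+\|\lambda\|^2$, so $0<b\le b_0$. With $u_0=-\kappa m$ and $v=0$, Lemma~\ref{lem:damp} gives
\[
\dot b=b^2\dot b_0/b_0^2>-\kappa b^2/b_0\ge-\kappa b .
\]

Finally, take $u=u_0$ if $L_gb=0$, and $u=u_0+\bar d\,(L_gb)^\top/\|L_gb\|$ otherwise.
\end{proof}

Let $u_{nom}(t,x)$ and $v_{nom}(t,z)$ be regular nominal inputs with $\|u_{nom}\|\le\bar u$. This bound can always be met by radial saturation, and $v_{nom}=0$ is allowed. The controller is
\begin{equation}\label{eq:qp}
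\begin{aligned}
(u,v)=\arg\min\ &\|u-u_{nom}\|^2+\|v-v_{nom}\|^2\\
\text{s.t.}\ \ &\eqref{eq:con}\ \text{ and }\ \|u\|\le\bar u,
\end{aligned}
\end{equation}
with $\dot p=v$. Its regularity rests on the following fact, also proved in the Appendix.

\begin{lem}\label{lem:lip}
Let $Z=\{(u,v)\in\R^3\times\R^7:\|u\|\le\bar u\}$. Consider data $(w_0,\ell,\beta)$ such that $w_0\in Z$ and $\ell^\top w>\beta$ for some $w\in Z$. The projection of $w_0$ onto $\{w\in Z:\ell^\top w\ge\beta\}$ is a locally Lipschitz function of such data.
\end{lem}

\begin{thm}\label{thm:main}
Consider \eqref{eq:dyn} with any finite union $\Omega$ of open cells, any known inertia matrix, and bounds $0\le\bar d<\bar u$. Let $\rho=\bar u-\bar d$.
\begin{enumerate}
\item[i.] The program \eqref{eq:qp} is feasible on all of $\Cc$, and its solution is locally Lipschitz in $z$.
\item[ii.] For every $z(0)\in\Cc$ and every disturbance with $\|d\|\le\bar d$, the closed-loop solution is unique and stays in $\Cc$ for all $t\ge0$. In particular, $R(t)\in\Omega$ and $\|u(t)\|\le\bar u$.
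\item[iii.] The certified states are exactly the viable ones:
\[
\{x:(x,p)\in\Cc\text{ for some }p\in\R^7\}=\V(\rho).
\]
If $x\in\V(a)$ with $0<a<\rho$, one may take $\sigma^2=\|m\|/(\rho-a)$, whatever the cells are.
\item[iv.] No regular controller with $\|u\|\le\bar u$, with or without memory, protects a state outside $\V(\rho)$.
\end{enumerate}
\end{thm}

\begin{proof}
i. The coefficients of \eqref{eq:con} are locally Lipschitz on $\Cc$. Proposition~\ref{prop:feas} and Lemma~\ref{lem:lip} give the claim.

ii. By i, there is a unique maximal Carath\'eodory solution in the open set $\Cc$. Along it, \eqref{eq:con} gives
\[
\dot b=L_fb+L_gb\,(u+d)+\partial_pb\,v\ge-\kappa b\quad\text{a.e.}
\]
Hence $B(z(t))\le e^{\kappa t}B(z(0))$. By Proposition~\ref{prop:proper}, the solution stays in a compact subset of $\Cc$ on bounded time intervals, so it is defined for all $t\ge0$.

iii. If $(x,p)\in\Cc$, the stored curve is a safe $\rho$-admissible motion into $\{b_0>0\}$. Thus $x\in\V(\rho)$ by Lemma~\ref{lem:damp}. Conversely, if $x\in\V(\rho)$, then $x\in\K(\rho)$ by Theorem~\ref{thm:stop}, and Proposition~\ref{prop:complete} provides $(x,\lambda,\sqrt T)\in\Cc$. The stated duration follows from Lemma~\ref{lem:slow} when $m\ne0$. When $m=0$, take $p=0$.

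iv. Suppose a controller protects $x(0)$. Close the loop with $d=-(\bar d/\bar u)u$ and take the maximal solution. It defines a disturbance signal with $\|d\|\le\bar d$, which we extend by zero if necessary. By uniqueness, the solution agrees with the response to that signal, which exists and is safe for all time. The maximal solution is therefore global and safe. Its total torque satisfies $\|u+d\|\le\rho$, so $x(0)\in\V(\rho)$.
\end{proof}

For slow initial rotation, the auxiliary states can be dropped.

\begin{cor}\label{cor:static}
The memoryless controller that minimizes $\|u-u_{nom}\|^2$ subject to $\|u\|\le\bar u$ and
\begin{equation}\label{eq:static}
\nabla h^\top\omega-2c\,m^\top u+\kappa b_0\ \ge\ 2c\,\bar d\,\|m\|
\end{equation}
is well defined and locally Lipschitz on $\{b_0>0\}$. It renders this set forward invariant for all disturbances with $\|d\|\le\bar d$. The set contains $(R,0)$ for every $R\in\Omega$, and it contains any given compact subset of $\Omega\times\R^3$ once $\rho$ is large enough.
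\end{cor}

\begin{proof}
The function $B$ is even in $\sigma$, and $B(x,\lambda,0)=1/b_0(x)+\|\lambda\|^2$. At $p=0$ we thus have $b=b_0$ and $\partial_pb=0$, and \eqref{eq:con} becomes \eqref{eq:static}. With $v_{nom}=0$, the program returns $v=0$ there. By uniqueness, $p(0)=0$ implies $p\equiv0$, and Theorem~\ref{thm:main} applies. The last assertion follows from \eqref{eq:b0}.
\end{proof}

The filter \eqref{eq:qp} adjusts $p$ only locally, so it may intervene although another braking curve would make this unnecessary. If resets of $p$ are permitted, interventions can be excluded on any compact part of the kernel.

\begin{prop}\label{prop:reset}
Let $Q\subset\V(\rho)$ be compact. There exist $\Delta>0$, a finite list of pairs $(p_j,v_j)$, and a rule with the following property. At each time $k\Delta$, $k=0,1,\dots$, the rule reads $x$ and either changes nothing or resets $(p,v_{nom})$ to a listed pair. For every nominal torque as above, every $z(0)\in\Cc$ and every disturbance with $\|d\|\le\bar d$, the solution stays in $\Cc$, and $u=u_{nom}$ whenever $x(t)\in Q$.
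\end{prop}

\begin{proof}
By Theorem~\ref{thm:main}, $\V(\rho)$ is open, so it contains a compact neighborhood $Q'$ of $Q$. Fix $x\in Q'$. The set $\{p:(x,p)\in\Cc\}$ is open and nonempty, and it contains a point $p_x$ with $\partial_pb\ne0$. Otherwise $B$ would be constant on each of its components, and Proposition~\ref{prop:proper} would make such a component both open and compact in $\R^7$.

Choose $v_x$ so that \eqref{eq:con} holds strictly at $(x,p_x)$ for \emph{all} $\|u\|\le\bar u$. This remains true on a neighborhood $W_x\subset\Cc$ of $(x,p_x)$. There are a neighborhood $N_x$ of $x$ and a time $\Delta_x>0$ such that every motion $\tilde x$ starting in $N_x$, with total torque at most $\bar u+\bar d$, satisfies $(\tilde x(t),p_x+tv_x)\in W_x$ on $[0,\Delta_x]$. After a reset to $(p_x,v_x)$ at a state in $N_x$, the program therefore returns $(u_{nom},v_x)$ for a time $\Delta_x$.

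Cover $Q'$ by finitely many $N_x$, and reset accordingly whenever $x(k\Delta)\in Q'$. Take $\Delta$ below the corresponding $\Delta_x$, and so small that no motion passes from outside $Q'$ into $Q$ within time $\Delta$. If $x(t)\in Q$, a reset then occurred at the last sampling time, so $u=u_{nom}$. Each reset lands in $\Cc$, and Theorem~\ref{thm:main} applies between resets.
\end{proof}

\begin{rem}
The designs in \cite{source,hobf} need the critical points of $h$ to avoid the boundary level $h=\delta$. This is a real restriction even for two overlapping cells, since the midpoint of the centers is critical and $\delta$ may equal the value of $h$ there. No such condition appears above. We used only that $h$ is smooth and nonnegative with $\Omega=\{h>0\}$, so the results of this section hold for any safe region given in this form. Proposition~\ref{prop:reset} extends the performance-critical regions of \cite{hobf} to arbitrary compact subsets of the kernel.
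\end{rem}

\begin{rem}
Evaluating $b$ and its gradient requires integrating \eqref{eq:flow} with its variational equation, much as in backup methods \cite{gurriet,safespace}. Our statements assume exact integration. The integral in \eqref{eq:B} replaces the constraints that those methods impose at every prediction time. If $b_0(x(0))\le0$, a value of $p(0)$ must also be found. For a viable state, the suitable values form a nonempty open subset of $\R^7$, so no exact optimum is needed. We do not bound the cost of this search.
\end{rem}

\section{An example that requires memory}

We now show that the auxiliary states in Theorem~\ref{thm:main} cannot all be removed. Known obstructions to continuous safe feedback \cite{kvalheim,desaobs} are of Brockett type and use the Euler characteristic of the safe set. The one below arises from the need to choose a side of an obstacle when it is too late to stop.

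Let $n_1,\dots,n_4$ be unit vectors pointing to the vertices of a regular tetrahedron, and take four cells of radius $\theta$ with centers
\begin{equation}\label{eq:tetra}
R_i=\exp(\theta[n_i]_\times).
\end{equation}
The distance $\vartheta$ between two centers satisfies $\cos\frac\vartheta2=\cos^2\frac\theta2-\frac13\sin^2\frac\theta2$. Hence $\theta<\vartheta<2\theta$, which is the spacing of adjacent cells required in \cite{source}.

\begin{thm}\label{thm:memory}
Let $d=0$, and fix any $J$, any $\rho>0$ and any $U<\infty$. For the cells \eqref{eq:tetra}, no regular memoryless controller $u(t,x)$ with $\|u\|\le U$ protects all states of $\V(\rho)$. The same holds for all centers in a neighborhood of \eqref{eq:tetra}, which may depend on $J$, $\rho$ and $U$.
\end{thm}

\begin{proof}
Use coordinates $R=\exp([\xi]_\times)$ near $I$. We have $\dist(R,R_i)=\theta-n_i^\top\xi+O(\|\xi\|^2)$ and $\max_in_i^\top\xi\ge\|\xi\|/3$. Thus $I\notin\Omega$, while $\Omega$ contains $\{0<\|\xi\|\le r\}$ for some $r>0$.

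The torque along a curve $\xi(t)$ is a smooth function of $(\xi,\dot\xi,\ddot\xi)$ that vanishes at zero. Fix $\varepsilon\in(0,r/4]$ so that its norm is at most $\rho$ whenever $\|\xi\|,\|\dot\xi\|,\|\ddot\xi\|\le4\varepsilon$. For $0<D\le\varepsilon$ and $e_1=(1,0,0)$, consider the initial states
\begin{equation}\label{eq:init}
\xi(0)=(-D,y_2,y_3),\quad\dot\xi(0)=\varepsilon e_1,\quad|y_2|,|y_3|\le D .
\end{equation}
Write $(0,y_2,y_3)=\varrho n$, with $0\le\varrho\le2D$ and $n$ a unit vector orthogonal to $e_1$. The curve
\begin{equation}\label{eq:dodge}
\xi(t)=\big(\varepsilon(1-e^{-t})-D\big)e_1+\Big(\varrho+\frac{\varepsilon t^2}{1+t^2}\Big)n
\end{equation}
starts from \eqref{eq:init}, obeys the three bounds, and never meets the origin. All states \eqref{eq:init} therefore lie in $\V(\rho)$.

There are $t_0,A>0$, independent of $D$, such that every motion from \eqref{eq:init} with $\|u\|\le U$ stays in the chart and satisfies $\|\ddot\xi\|\le A$ on $[0,t_0]$. Choose
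\[
D=\min\{\varepsilon,\ \varepsilon t_0/2,\ \varepsilon^2/(2A)\},
\]
and suppose that a memoryless controller with $\|u\|\le U$ protects all states \eqref{eq:init}. For $y\in[-D,D]^3$, let $\Psi(y)$ be the closed-loop value of $\xi$ at time $(y_1+D)/\varepsilon$, starting from the state given by $(y_2,y_3)$. The map $\Psi$ is continuous, and Taylor's formula gives
\[
\|\Psi(y)-y\|\le2AD^2/\varepsilon^2\le D .
\]
So $y\mapsto y-\Psi(y)$ maps the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(y)=0$. The corresponding motion reaches $I\notin\Omega$, a contradiction.

For the last claim, the curves \eqref{eq:dodge} and their limits as $t\to\infty$ form a compact subset of $\Omega$. They remain safe when the centers are moved slightly. Among the nearby centers, those with $\dist(I,R_i)\ge\theta$ for all $i$ keep $I$ outside $\Omega$, and the argument above applies to them unchanged. Accordingly, the neighborhood in the statement must be narrowed to one \emph{relative to the set of centers that keep $I$ forbidden}. Other perturbations can cover the obstacle entirely, and we make no claim for them.
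\end{proof}

The perturbations covered by the proof include an open set of arrangements, namely the nearby ones with $\dist(I,R_i)>\theta$ for all $i$. For these, the obstacle has nonempty interior. The proof uses only the torque bound and continuous dependence on the initial state. It therefore also shows that, for such cells, the initial value $p(0)$ in Theorem~\ref{thm:main} cannot be chosen as a continuous function of $x(0)$ on all of $\V(\rho)$.

\section{Conclusion}

For a fully actuated rigid body with known inertia and norm-bounded torque, we constructed a smooth barrier function that certifies the entire viability kernel of any finite union of open cells. A smaller norm-bounded disturbance is handled exactly by subtracting its bound. The construction rests on two facts: every viable state can be stopped, and every state that can be stopped is carried into a damping region by a solution of one explicit differential equation. The filter is locally Lipschitz, has one linear safety constraint, and uses seven auxiliary states. Some memory is necessary in general, although we do not claim that seven states is the minimum. Torque sets other than Euclidean balls and the numerical cost of the method remain to be studied.

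\section*{Appendix}

This appendix contains the two proofs postponed in Section~\ref{sec:cbf}.

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Let $B(z)\le\beta$ and $T=\sigma^2$. Each term of \eqref{eq:B} is at most $\beta$. Hence
\[
T\le\bar h\beta,\quad h(\hat R(T))\ge1/\beta,\quad\|\hat m(T)\|\le\sqrt{\bar h/c},
\]
and $\|\hat\lambda(T)\|\le\sqrt\beta$. On $[0,T]$ we then have $\|\hat m\|\le\sqrt{\bar h/c}+\rho\bar h\beta$. Consequently $|\frac{d}{dt}h(\hat R)|\le c_3$, with $c_3$ independent of $z$. For $t\in[0,T]$,
\[
\Big|\log\frac{h(\hat R(t))}{h(\hat R(T))}\Big|\le c_3\int_0^T\frac{dt'}{h(\hat R(t'))}\le c_3\beta ,
\]
so $h(\hat R(t))\ge e^{-c_3\beta}/\beta$. The equation for $\hat\lambda$ is thus linear with uniformly bounded coefficients and forcing. Gr\"onwall's inequality, applied backward from $T$, bounds $\hat\lambda$ uniformly. All these braking curves therefore lie in one compact set $Y_\beta\subset Y$.

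It follows that any sequence in $\{B\le\beta\}$ has a subsequence converging to some $z=(x,\lambda,\sigma)$ with $(x,\lambda)\in Y_\beta$. By continuous dependence, the braking curve from this limit stays in $Y_\beta$ at all times $t<\sigma^2$ at which it exists. It therefore exists on $[0,\sigma^2]$. Passing to the limit gives $b_0(\hat x(\sigma^2))\ge1/\beta$ and $B(z)\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We use Robinson's theorem \cite{robinson} for programs that are smooth in the variables and parameters. If the active constraint gradients are linearly independent and the strong second-order sufficient condition holds at a KKT point, then that point continues as a locally Lipschitz function of the parameters.

Write the torque constraint as $\|u\|^2\le\bar u^2$. The Hessian of the Lagrangian is positive definite, and by convexity every KKT point is the unique minimizer. It remains to consider data for which the active gradients at the minimizer $w=(u,v)$ are dependent.

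The gradient of an active torque constraint is nonzero. If the linear constraint is active, strict feasibility gives $\ell\ne0$. Dependence thus means that both constraints are active and $\ell=(\gamma u,0)$ with $\gamma\ne0$. If $\gamma>0$, then $\beta=\gamma\bar u^2$ is the maximum of $\ell^\top(\cdot)$ on $Z$, contrary to strict feasibility. So $\gamma<0$, the half-space contains $Z$, and $w=w_0$.

Let $\ell_u$ and $u_0$ be the torque components of $\ell$ and $w_0$. We have $\ell_u^\top u_0=\gamma\bar u^2<0$. For nearby data, the projection of $w_0$ onto the half-space alone is $w_0+t\ell$, where $t=\max\{0,\beta-\ell^\top w_0\}/\|\ell\|^2$ is small. Then
\[
\|u_0+t\ell_u\|^2=\|u_0\|^2+t\big(2\ell_u^\top u_0+t\|\ell_u\|^2\big)\le\bar u^2 .
\]
This point lies in $Z$, so it is the required projection, and its formula is locally Lipschitz.
\end{proof}

\end{document}
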